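# Rare Inputs Limit Semi-supervised Estimation of Discrete Distributions under $f$-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax estimation of a joint probability mass function (pmf) on fixed finite alphabets from $m$ labeled and $n\gg m$ unlabeled samples. Erol and Zheng showed that, for probabilities bounded away from zero, the risk under a smooth $f$-divergence is asymptotic to $|\mathcal X|C_f/m$ and is attained by composing univariate estimators. We ask whether the bound on the input marginal can be dropped. With only the conditionals bounded below, we determine the exact first-order constant, which is governed by inputs of probability of order $1/m$. For squared Hellinger loss, binary labels and a sufficiently small positive bound on the conditionals, this constant exceeds $|\mathcal X|C_f$, and no composition attains it. For KL, $\chi^2$ and Le Cam divergences, the original conclusion holds on the whole simplex. We also give smooth divergences for which, on the whole simplex, unlabeled samples save an arbitrarily small fraction of the risk, or composition is worse than discarding them by an arbitrarily large factor.

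## I. Introduction

The minimax risk of pmf estimation is known exactly under $l_2^2$ loss [3], and to first order under KL divergence [4]. For a smooth $f$-divergence and probabilities at least $\delta>0$, it is asymptotic to $C_f/m$ [5]. Erol, Sula and Zheng [2] introduced a semi-supervised version, in which $m$ samples of $(X,Y)$ are accompanied by $n$ samples of $X$. Erol and Zheng [1] treated $f$-divergences and obtained, for $m=o(n)$,

$$R^f_{m,n}=|\mathcal X|\,C_f/m+o(1/m).\tag{1}$$

This risk is attained by a composition, which estimates $p_X$ and each $p_{Y|X=x}$ separately.

The setting of [1] inherits the floor $\delta$ from [5]. Imposed on the joint pmf, it excludes rare inputs. This looks harmless: an input of probability $p_x$ receives about $mp_x$ labels and has weight $p_x$ in the loss, so $p_x$ cancels. We show that the cancellation can fail when $mp_x$ is bounded, even if $p_X$ is known. The four divergences named in [1] then behave differently. Formula (1) extends to the whole simplex for KL, $\chi^2$ and Le Cam divergences, but for squared Hellinger loss with binary labels it does not. The excess we prove for Hellinger loss is small. Other divergences in the same class fail by large factors.

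Poisson limits at the boundary of the simplex are familiar from univariate KL estimation [4], [6]. The effect studied here persists when all conditionals are bounded away from the boundary. Multinomial estimation with a random sample size is studied in [7]. For conditional KL estimation without a floor, [8] gives high-probability bounds that are sharp up to universal factors.

## II. Notations & Preliminaries

Fix $k_x=|\mathcal X|\ge2$ and $k=|\mathcal Y|\ge2$, and put $K=k_xk$. Write $p_x=p_X(x)$ and $q_x=p_{Y|X=x}$. The independent labeled and unlabeled samples are $L^m$ and $U^n$, and $T_x$ counts the labeled samples with input $x$. Limits are taken as $m\to\infty$ unless indicated otherwise.

### A. Losses and risks

We call $f$ *admissible* if $f''(1)>0$ and $f$ meets the conditions of [1]. That is, $f$ is strictly convex and thrice differentiable on $(0,\infty)$, $f(1)=0$, $f(t)=o(e^{ct})$ at infinity for every $c>0$, and $f(t)$ and $tf'(t)$ are bounded near $0$. Subtracting $f'(1)(t-1)$, we assume $f\ge0$.

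Let $\ell(a,b)=bf(a/b)$, extended lower semicontinuously to $[0,\infty)^2$. We use $D_f(q\|b)=\sum_y\ell(q_y,b_y)$ for all nonnegative vectors, and set $C_f=f''(1)(k-1)/2$. The KL, $\chi^2$, Le Cam and squared Hellinger divergences correspond to

$$t\log t-t+1,\qquad (t-1)^2,\qquad \frac{(t-1)^2}{t+1},\qquad(\sqrt t-1)^2 .$$

For $0\le\delta<1/k$, let $\Delta_\delta$ be the set of pmfs on $\mathcal Y$ with all entries at least $\delta$. Define

$$R^f_{m,n}=\inf_{\hat q_{XY}}\ \sup_{p_X,\ q_x\in\Delta_\delta}\mathbb E\,D_f\big(p_{XY}\|\hat q_{XY}(U^n,L^m)\big),$$

where $\hat q_{XY}$ is a pmf and **$p_X$ is unrestricted**. The case $\delta=0$ is the whole simplex.

We call an estimator a *composition* if its $X$-marginal is an add-$\beta$ estimate, $0\le\beta\le1$, computed from $U^n$ or from all $m+n$ inputs. Its conditional part is arbitrary, so the joint compositions of [1], [2] are included. Let $R^{f,\circ}_{m,n}$ be the minimax risk among compositions.

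If $N$ is binomial or Poisson with mean $\lambda$, then $\mathbb E\frac1{N+1}\le\frac1\lambda$ and $\mathbb E\frac1{(N+1)(N+2)}\le\frac1{\lambda^2}$. We also use the standard bounds for the add-one estimate $\hat p$ from $n$ samples on $d$ symbols:

$$\mathbb E\frac{p_x}{\hat p_x}\le\frac{n+d}{n+1},\qquad \mathbb E\chi^2(p\|\hat p)\le\frac{d-1}{n+1}.\tag{2}$$

### B. An auxiliary problem

For a prior $\pi$ on $\Delta_\delta$, let $B_j(\pi)$ be the Bayes risk for the loss $D_f(q\|b)$, given $j$ samples from $q$, when $b$ may be any nonnegative vector. It is bounded and nonincreasing in $j$. Put

$$V(\lambda)=\sup_\pi\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}B_j(\pi),\qquad \rho_f=\sup_{\lambda>0}\lambda V(\lambda).$$

Define $B_j^\circ$, $V^\circ$ and $\rho_f^\circ$ in the same way, with $b$ required to be a pmf.

## III. Results

### A. The first-order constant

**Theorem 1.** Let $f$ be admissible, $m=o(n)$ and $\delta>0$. Then $C_f\le\rho_f\le\rho_f^\circ<\infty$, and

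$$mR^f_{m,n}\to C_f+(k_x-1)\rho_f,\qquad mR^{f,\circ}_{m,n}\to C_f+(k_x-1)\rho^\circ_f .$$

For $\delta=0$ we still have $\rho_f\ge C_f$, and the right sides bound the lower limits from below. The lower bound on $R^f_{m,n}$ holds even if $p_X$ is revealed.

### B. Divergences for which the floor is needed

**Theorem 2.** Consider squared Hellinger loss with $k=2$, so that $C_f=1/4$. There is $\delta_0>0$ such that $\rho_f>0.252$ for $0\le\delta\le\delta_0$. Hence (1) fails, however large $n$ is. For $0<\delta\le\delta_0$ we also have $\rho_f^\circ>\rho_f$, so no composition is first-order minimax when $m=o(n)$.

Hellinger loss is, up to scale, the case $\alpha=1/2$ of the next family. Both effects are much larger for small $\alpha$.

**Theorem 3.** Let $f(t)=\alpha t+1-\alpha-t^\alpha$ with $0<\alpha<1$.

(a) If $k=2$, $\alpha$ is sufficiently small, and $\delta\ge0$ is sufficiently small given $\alpha$, then $\rho_f>1.47\,C_f$.

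(b) For all alphabets, if $\delta=0$ and $m=o(n)$, then

$$\liminf\frac{R^{f,\circ}_{m,n}}{R^f_{m,0}}\ge\frac{(k_x-1)(1-k^{\alpha-1})}{e\,\alpha\,(K-1)} .$$

This bound tends to infinity as $\alpha\to0$.

Under a floor on the joint pmf, unlabeled samples multiply the risk by $k_x(k-1)/(K-1)$. For binary labels and many inputs, this is close to $1/2$. Without the floor, almost all of the gain can disappear.

**Theorem 4.** Let $\delta=0$ and $0<\tau<1/(3K)$. The function

$$f(t)=\frac{(t-1)^2}{t+1/\tau}+\frac{\tau(t-1)^2}{t+\tau^3}$$

is admissible, and for all $m\ge K$ and $n\ge0$,

$$(1-3K\tau)\Big(1-\frac1m\Big)^m(K-1)\le mR^f_{m,n}\le mR^f_{m,0}\le\frac{K-1}e+5K\tau+me^{-m/K}.$$

The last bound, with $k$ in place of $K$, also holds for univariate estimation on $\mathcal Y$. So for small $\tau$, formula (1) cannot be repaired by reading $C_f$ as the univariate constant on the whole simplex.

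### C. Divergences for which no floor is needed

**Theorem 5.** Consider KL, $\chi^2$ or Le Cam divergence. For all alphabets and $m\ge4$, there is a univariate estimator which, applied to the labels of each input, satisfies

$$\sum_xp_x\,\mathbb E D_f(q_x\|\hat q_x)\le\frac{k_xC_f}{m+1}\quad\text{for every }p_{XY}.\tag{3}$$

For $m=o(n)$, formula (1) holds for every $0\le\delta<1/k$ and is attained by a composition.

## IV. Proofs for Theorems

The three lemmas used here are stated in Section V.

### A. Proof for Theorem 1

Lemma 1 gives $\rho_f\ge C_f$. For $\delta>0$ it also gives $\rho^\circ_f<\infty$, since $V^\circ$ is bounded.

*Lower bounds.* Fix $\lambda$ and $\pi$. Set $p_x=\lambda/m$ for $x\ne1$, and give the remaining mass to $x=1$. Draw the conditionals independently, with $q_x\sim\pi$ for $x\neq1$ and $q_1\sim\pi'$. By homogeneity, the loss is

$$\sum_xp_xD_f(q_x\|b_x),\qquad b_x=\hat q_{XY}(x,\cdot)/p_x .$$

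The inputs, and the labels of other inputs, carry no information about $q_x$. Conditioning on them and using $T_1\le m$ gives

$$mR^f_{m,n}\ge mp_1\sup_{\pi'}B_m(\pi')+(k_x-1)\lambda\,\mathbb E B_{T_2}(\pi).$$

By Lemma 1(a), the first term has lower limit at least $C_f$. The law of $T_2$ converges to $\mathrm{Poi}(\lambda)$. Optimizing over $\pi$ and $\lambda$ proves the first lower bound, using a fixed marginal at each $m$.

For a composition and $x\ne1$, the mass $\|b_x\|_1$ depends only on the inputs. It tends to $1$ in probability because $np_x\to\infty$. So in the limit we may replace $B_j(\pi)$ by the Bayes risk over actions with $|\|b\|_1-1|\le\eta$. By compactness and lower semicontinuity, this increases to $B_j^\circ(\pi)$ as $\eta\downarrow0$. The second lower bound follows.

*Upper bounds.* Let $\delta>0$. In both auxiliary problems we may restrict actions to $[\delta/k,1]^k$. For unnormalized actions, clip each entry. For pmfs, move mass from entries above $1/k$ to entries below $\delta/k$. This lowers the loss for every $q\in\Delta_\delta$, because $\partial_b\ell=f(t)-tf'(t)$ decreases in $t=a/b$, and $t\le k$ at the former entries while $t\ge k$ at the latter.

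The loss is now bounded. The rules form a compact convex set in the product topology, and the risk is continuous and convex on this set. By the minimax theorem, some rule $b^\lambda$ has maximum risk $V(\lambda)$ from $\mathrm{Poi}(\lambda)$ samples.

Fix $\varepsilon>0$, and take $\tilde q$ and $\Lambda$ from Lemma 1(b). Let $\hat p$ be the add-one estimate from $U^n$, and put $\hat\lambda_x=m\hat p_x$. Obtain $b_x$ from the labels of $x$ by applying $b^{\hat\lambda_x}$ if $\hat\lambda_x\le2\Lambda$, and $\tilde q$ otherwise. Output

$$\hat q_{XY}(x,\cdot)=\hat p_xb_x/\Sigma,\qquad \Sigma=\sum_x\hat p_x\|b_x\|_1 .$$

Since $|\Sigma-1|\le2\Lambda K/m$, Lemma 2 bounds $m$ times the risk by

$$(1+\varepsilon)\sum_x\lambda_x\,\mathbb E D_f(q_x\|b_x)+o(1),\qquad\lambda_x=mp_x,$$

uniformly in $p_{XY}$. Take any sequence of distributions, and pass to a subsequence on which each $\lambda_x$ converges in $[0,\infty]$. There are two cases.

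1. $\lambda_x\to\infty$. The Chernoff bound gives $\mathbb P(\hat\lambda_x\le2\Lambda)\le e^{-np_x/8}\le e^{-\lambda_x/8}$ eventually. So the summand has upper limit at most $C_f+\varepsilon$.

2. $\lambda_x\to\lambda<\infty$. Then $\hat\lambda_x\to\lambda$ in probability, and the total variation distance between $\mathrm{Bin}(m,p_x)$ and $\mathrm{Poi}(\hat\lambda_x)$ tends to $0$ in probability. Condition on $U^n$. On $\{\hat\lambda_x\le2\Lambda\}$, the summand is at most $\hat\lambda_xV(\hat\lambda_x)+o_P(1)\le\rho_f+o_P(1)$. The complementary event has vanishing probability unless $\lambda\ge2\Lambda$, in which case Lemma 1(b) applies. By bounded convergence, the upper limit is at most $\rho_f+\varepsilon$.

At least one input falls under the first case. Letting $\varepsilon\downarrow0$ gives the first limit. If we use the minimax rules for $V^\circ$ instead, then $\Sigma=1$ and the estimator is a composition. The same argument gives the second limit. ∎

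### B. Proof for Theorem 2

Let $\mu$ be the posterior mean of the unit vector $(\sqrt{q_y})_y$. The loss is $\|\sqrt q-\sqrt b\|_2^2$. The optimal $\sqrt b$ is therefore $\mu$ without normalization and $\mu/\|\mu\|_2$ with it. Hence

$$B_j=\mathbb E[1-\|\mu\|_2^2],\qquad B_j^\circ=\mathbb E[2-2\|\mu\|_2].\tag{4}$$

First take $\delta=0$. Let $q=(t,1-t)$, where $t$ takes the values

$$0,\ \tfrac15,\ \tfrac12,\ \tfrac45,\ 1\quad\text{with probabilities}\quad\tfrac2{15},\ \tfrac4{15},\ \tfrac3{15},\ \tfrac4{15},\ \tfrac2{15}.$$

With $w_{ij}=t^i(1-t)^{j-i}$, (4) reads

$$B_j=1-\sum_{i=0}^j\binom ji\frac{(\mathbb E\,w_{ij}\sqrt t)^2+(\mathbb E\,w_{ij}\sqrt{1-t})^2}{\mathbb E\,w_{ij}}.\tag{5}$$

Evaluating these finite sums and rounding down gives:

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $10^5B_j$ | 19982 | 11586 | 8272 | 6436 | 5251 | 4391 | 3725 | 3190 | 2749 | 2379 | 2067 | 1803 | 1577 |

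Thus $\sum_{j\le12}6^jB_j/j!>16.95$. Since $6e^{-6}>0.01487$, we obtain $6V(6)>0.252$. The expressions (5) are continuous in the atoms. The inequality therefore survives moving the atoms $0,1$ to $\delta,1-\delta$, for all sufficiently small $\delta$.

Now let $\delta>0$. For $z\in[0,1]$ we have $2-2z\ge(1-z^2)+(1-z^2)^2/4$. By (4) and Jensen's inequality, $V^\circ\ge V+V^2/4$. Lemma 1(b) gives $\limsup_{\lambda\to\infty}\lambda V(\lambda)\le1/4<\rho_f$. The supremum defining $\rho_f$ can thus be restricted to some interval $(0,\Lambda]$, and

$$\rho_f^\circ\ge\rho_f+\frac{\rho_f^2}{4\Lambda}>\rho_f .$$

Theorem 1 completes the proof. ∎

The unnormalized Bayes action has total mass $\|\mu\|_2^2<1$. The better estimator thus gives a rare input less than its probability, even when that probability is known.

### C. Proof for Theorem 3

Here $\ell(a,b)=\alpha a+(1-\alpha)b-a^\alpha b^{1-\alpha}$.

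(a) Take $\delta=0$, $\lambda=2$ and $\gamma=\sqrt\alpha$. Put prior mass $\gamma$ on each vertex and $w=1-2\gamma$ on $(\frac12,\frac12)$. Under $(\frac12,\frac12)$, a given label $y$ is unseen with probability $e^{-1}$. Every sample missing $y$ is at least as likely under the vertex with $q_y=0$. The Bayes risk in coordinate $y$ is therefore at least

$$e^{-1}\min_b\big[w\ell(\tfrac12,b)+\gamma\ell(0,b)\big]=\frac{\alpha w}{2e}\Big[1-\Big(\frac w{w+\gamma}\Big)^{1/\alpha-1}\Big].$$

As $\alpha\to0$, this is $(1-o(1))\alpha/(2e)$. Summing over $y$ and multiplying by $\lambda$ gives $\rho_f\ge(1-o(1))2\alpha/e$. Since $C_f=\alpha(1-\alpha)/2$ and $4/e>1.47$, the claim holds for $\delta=0$. It extends to small $\delta$ as in Theorem 2, because

$$B_j=\alpha\sum_y\mathbb E\big[q_y-(\mathbb E[q_y^\alpha\mid\text{data}])^{1/\alpha}\big]$$

is continuous in the atoms.

(b) The uniform prior on the vertices has $B_0^\circ=\min_b(1-\frac1k\sum_yb_y^{1-\alpha})=1-k^{\alpha-1}$. Taking $\lambda=1$ gives $\rho_f^\circ\ge(1-k^{\alpha-1})/e$.

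On the other hand, $1-t^\alpha\le\alpha(1/t-1)$ implies $D_f(p\|\hat p)\le\alpha\chi^2(\hat p\|p)$. For the empirical pmf of $L^m$, the right side has mean at most $\alpha(K-1)/m$. Now apply Theorem 1. ∎

### D. Proof for Theorem 4

Admissibility follows from $(t-1)^2/(t+c)=t-2-c+(1+c)^2/(t+c)$. We have

$$\ell(a,b)=\frac{(a-b)^2}{a+b/\tau}+\frac{\tau(a-b)^2}{a+\tau^3b}.\tag{6}$$

The second term gives $\ell(0,b)\ge b/\tau^2$. The tangent to the first term at $b=0$ gives $\ell(a,b)\ge a-3b/\tau$.

*Lower bound.* Let $\theta^0$ give mass $1/m$ to each of $K-1$ cells, and the rest to the last cell. For each small cell $c$, form $\theta^c$ by moving its mass to another cell with the same input. All these pmfs have the same $X$-marginal. Give each $\theta^c$ prior mass $3\tau$, and give $\theta^0$ the remaining mass $w\ge1-3K\tau$.

Every data set in which $c$ is unseen is at least as likely under $\theta^c$ as under $\theta^0$. So the Bayes risk in cell $c$ is at least

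$$\Big(1-\frac1m\Big)^m\inf_b\big[w\ell(1/m,b)+3\tau\ell(0,b)\big]\ge\Big(1-\frac1m\Big)^m\frac wm .$$

Summing over $c$ gives the bound.

*Upper bound.* Use the empirical pmf of $L^m$. For a cell of mass $a>0$, let $N$ be its count and $\nu=ma$. The second term of (6) has mean at most $\tau/m$. The first is at most

$$a\mathbf 1\{N=0\}+\frac{2\tau}m\,\frac{(N-\nu)^2}{N+1}.$$

Since $\mathbb E\frac1{N+1}\le\min(1,1/\nu)$,

$$\mathbb E\frac{(N-\nu)^2}{N+1}=(\nu+1)^2\,\mathbb E\frac1{N+1}-(\nu+1)\le2 .$$

The cell's risk is thus at most $a(1-a)^m+5\tau/m$. Finally, $a(1-a)^m$ is at most $1/(em)$ for every cell, and at most $e^{-m/K}$ for the largest. ∎

### E. Proof for Theorem 5

Let $\sigma_j$ be the maximum risk of a univariate estimator from $j$ samples. For $N\sim\mathrm{Bin}(m,p)$ and $P_i=\mathbb P(\mathrm{Bin}(m+1,p)=i)$,

$$(m+1)p\,\mathbb E\sigma_N=\sum_{i\ge1}P_i\,i\,\sigma_{i-1}.\tag{7}$$

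Hence (3) follows if $\sigma_j\le C_f/(j+1)$ for all $j\ge0$. This covers $\chi^2$ by (2), and Le Cam divergence with $k\ge3$ by Lemma 3(a).

For KL and Le Cam divergences with $k=2$, that condition fails at $j=0$. However, Lemma 3(b) bounds (7) by

$$\tfrac12-\tfrac12P_0+\tfrac15P_1-\tfrac1{20}P_2 .$$

For $m\ge4$ we have $P_0P_2=\frac m{2(m+1)}P_1^2\ge\frac25P_1^2$. The AM–GM inequality then gives $\frac12P_0+\frac1{20}P_2\ge\frac15P_1$. So (7) is at most $\frac12=C_f$.

For KL with $k\ge3$, order the labels and apply the binary rule to each $\mathbb P(Y=y\mid X=x,Y\ge y)$, $y<k$. In the chain rule this binary problem has weight $p=\mathbb P(X=x,Y\ge y)$, and it receives $\mathrm{Bin}(m,p)$ samples. Each of the $k_x(k-1)$ terms is thus at most $1/(2(m+1))$. This proves (3).

Now compose with the add-one marginal from $U^n$. Put $a=k_xC_f/(m+1)$ and $b=(k_x-1)/(n+1)$. All three divergences are at most $\chi^2$, so the marginal has risk at most $b$. The joint risk is at most:

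- $a+b$ for KL, by the chain rule;
- $(1+a)(1+b)-1$ for $\chi^2$, by (2) and independence;
- $(\sqrt a+\sqrt b)^2$ for Le Cam divergence, whose square root is a metric [9].

Each bound is $(1+o(1))a$ when $m=o(n)$. Theorem 1 gives the matching lower bound. ∎

## V. Supplementary Results

Lemma 1 is a version of the univariate asymptotics of [5] that allows unnormalized actions and random sample sizes.

**Lemma 1.** Let $f$ be admissible.

(a) For $0\le\delta<1/k$, both $\liminf_{j\to\infty} j\sup_\pi B_j(\pi)$ and $\liminf_{\lambda\to\infty}\lambda V(\lambda)$ are at least $C_f$.

(b) For $\delta>0$, there is a pmf-valued estimator $\tilde q$ with entries at least $\delta/k$ and the following property. For each $\varepsilon>0$ there is $\Lambda$ such that its risk on $\Delta_\delta$ is at most $(C_f+\varepsilon)/\lambda$ whenever the sample size is binomial or Poisson with mean $\lambda\ge\Lambda$.

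*Proof.* (a) Let $I=[1/k-\eta,1/k+\eta]\subset(\delta,1)$. The Dirichlet prior with all parameters $\sqrt j/k$ has $l_2^2$ Bayes risk $(1-1/k)/(\sqrt j+1)^2$ [3]. Its mass outside $I^k$ is exponentially small in $\sqrt j$, so conditioning on $I^k$ lowers this risk by at most $o(1/j)$.

Under the conditioned prior, actions may be clipped to $I^k$. For $a,b\in I$,

$$\ell(a,b)\ge(1-O(\eta))\tfrac k2f''(1)(a-b)^2 .$$

Letting $j\to\infty$ and then $\eta\to0$ proves the first claim. The second follows from $V(\lambda)\ge\mathbb P(\mathrm{Poi}(\lambda)\le j)\sup_\pi B_j(\pi)$ with $j=\lceil\lambda+\lambda^{2/3}\rceil$.

(b) Use the empirical pmf if all its entries are at least $\delta/k$, and the uniform pmf otherwise or when there are no samples. By Hoeffding's inequality and a second-order Taylor expansion, the risk from $j$ samples is $(C_f+o(1))/j$, uniformly on $\Delta_\delta$. For some constant $A$ and all $j\ge0$, it is therefore at most

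$$\frac{C_f+\varepsilon/2}{j+1}+\frac A{(j+1)(j+2)}.$$

Average over the sample size and take $\Lambda=2A/\varepsilon$. ∎

**Lemma 2.** Let $f$ be admissible, $\delta,\varepsilon>0$ and $n\ge k_x$. Let $\hat p$ be the add-one estimate from $U^n$, let $b_x\in[\delta/k,1]^k$ be functions of the data, and put $\Sigma=\sum_x\hat p_x\|b_x\|_1$. For all $p_X$ and $q_x\in\Delta_\delta$, the estimator $\hat p_xb_x/\Sigma$ has risk at most

$$(1+\varepsilon)\sum_xp_x\,\mathbb E D_f(q_x\|b_x)+A\big(n^{-1}+\mathbb E(\Sigma-1)^2\big),$$

where $A$ depends only on $f,\delta,\varepsilon$ and the alphabets.

*Proof.* The constant $A$ may change from line to line. For $t$ in a compact subset of $(0,\infty)$ and all $s\ge0$,

$$f(st)\le(1+\varepsilon)sf(t)+A(s-1)^2e^{s/8}.\tag{8}$$

For $s\notin[\frac12,2]$, this follows from the growth conditions. For $s\in[\frac12,2]$, Taylor's theorem gives

$$f(st)\le sf(t)+(s-1)(tf'(t)-f(t))+A(s-1)^2 .$$

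Since $f''(1)>0$, we have $|tf'(t)-f(t)|\le A\sqrt{f(t)}$, and AM–GM yields (8).

Apply (8) in each cell, first with $s=s_x=p_x/\hat p_x$ and then with $s=\Sigma$. After adjusting $\varepsilon$, it remains to show

$$\mathbb E\big[\hat p_x(s_x-1)^2e^{s_x/8}\big]\le A/n .$$

On $\{s_x\le8\}$ this follows from (2). The event $\{s_x>8\}$ requires fewer than $np_x/4$ occurrences of $x$, so its probability is at most $e^{-9np_x/32}$. Since $s_x\le2np_x$ always, it contributes at most $2np_x^2e^{-np_x/32}\le A/n$. ∎

**Lemma 3.** There are univariate estimators whose maximum risks $\sigma_j$ on the whole simplex satisfy the following.

(a) For Le Cam divergence and $k\ge3$: $\sigma_j\le\frac{k-1}{2(j+1)}$ for all $j\ge0$.

(b) For Le Cam or KL divergence and $k=2$: $\sigma_0\le0.7$, $\sigma_1\le0.225$, and $\sigma_j\le\frac1{2(j+1)}$ for $j\ge2$.

The proof is in the Appendix. The KL case is a finite-sample form of the bound of Braess and Sauer [4], and uses their idea of modifying an add-constant rule at the two smallest counts.

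## VI. Conclusion

When only the conditionals are bounded below, each input but one contributes $\rho_f$ to the first-order risk, in place of $C_f$. The two constants agree for KL, $\chi^2$ and Le Cam divergences. They differ for squared Hellinger loss with binary labels and a small floor, so the theorem of [1] cannot be extended to unrestricted marginals throughout its class of losses. We have not determined whether they differ for Hellinger loss with $k\ge3$, nor the exact constant for general $f$ at $\delta=0$.

## References

[1] H. S. M. Erol and L. Zheng, "On semi-supervised estimation of discrete distributions under $f$-divergences," arXiv:2405.09523, 2024.

[2] H. S. M. Erol, E. Sula and L. Zheng, "On semi-supervised estimation of distributions," *IEEE ISIT*, 2023.

[3] S. Trybula, "Some problems of simultaneous minimax estimation," *Ann. Math. Statist.*, vol. 29, pp. 245–253, 1958.

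[4] D. Braess and T. Sauer, "Bernstein polynomials and learning theory," *J. Approx. Theory*, vol. 128, pp. 187–206, 2004.

[5] S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh, "On learning distributions from their samples," *COLT*, pp. 1066–1100, 2015.

[6] R. E. Krichevskiy, "Laplace's law of succession and universal encoding," *IEEE Trans. Inf. Theory*, vol. 44, pp. 296–303, 1998.

[7] K. He, "An ancillarity paradox in the estimation of multinomial probabilities," *J. Amer. Statist. Assoc.*, vol. 85, pp. 824–828, 1990.

[8] S. Louati, "Minimax conditional distribution estimation under Kullback–Leibler loss," arXiv:2612.31097, 2026.

[9] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

## Appendix: Omitted Proofs

Here $q$ denotes a single probability and $\bar q=1-q$. By continuity we may assume $0<q<1$. For $k=2$ and $j=0$, the uniform estimate has maximum risk $2/3$ under Le Cam divergence and $\log2$ under KL. Both are below $0.7$.

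### A. Proof for Lemma 3, Le Cam divergence

Use the add-$c$ estimate. Put $D=j+kc$ and $t=Dq+c$, and define $W_0(q)$ by $1/W_0=\mathbb E\frac1{Z+t}$, where $Z\sim\mathrm{Bin}(j,q)$. Since $\frac{(a-b)^2}{a+b}=b-3a+\frac{4a^2}{a+b}$, the risk equals

$$-2+4D\sum_y q_y^2/W_0(q_y).\tag{9}$$

We bound $W_0$ through its classical continued fraction. Let

$$I_r=\int_0^1z^{t-1}(1-z)^r(\bar q+qz)^{j-r}dz,$$

so that $W_0=1/I_0$, and put $W_r=rI_{r-1}/I_r$ for $r\ge1$. Integrating the derivative of $z^t(1-z)^r(\bar q+qz)^{j-r}$ gives

$$W_r=t+(j-r)q+r\bar q-\frac{(r+1)(j-r)q\bar q}{W_{r+1}},\qquad0\le r\le j .$$

Suppose $r\ge1$ and $W_{r+1}\ge2(j-r)q$, as holds trivially for $r=j$. Then $W_r\ge t+(j-r)q$. For $r\ge2$, this is at least $2(j-r+1)q$. Downward induction gives $W_1\ge t+(j-1)q$ for $j\ge1$.

(a) Take $c=1/2$. Then $W_1\ge2jq$, so

$$W_0\ge t+jq-\bar q/2=\big(2j+\tfrac{k+1}2\big)q .$$

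This also holds for $j=0$. By (9), the risk is at most $(k-1)/(2j+\frac{k+1}2)$, which suffices for $k\ge3$.

(b) For $j\ge2$, take $c=2j/(4j+1)$ and $w(q)=t+(j-1)q$. For $j=1$, take $c=1/3$ and $w(q)=W_1=t+\bar q$. In both cases $w\le W_1$, and $w$ is positive, affine and increasing. So $h(q)=c-jq/w(q)$ is convex and decreasing. Moreover $h(\frac12)\ge0$: it equals $1/30$ for $j=1$, and for $j\ge2$ the inequality reduces to $c\ge3/8$.

With $G=2j+3c$,

$$W_0\ge W(q):=t+jq-jq\bar q/w(q)=Gq+\bar q\,h(q).$$

For $q\le\frac12$ we have $h(q)\ge0$, $h(q)+h(\bar q)\ge0$ and $0<W(q)\le W(\bar q)$. Therefore

$$\frac{q^2}{W(q)}+\frac{\bar q^2}{W(\bar q)}=\frac1G-\frac{q\bar q}G\Big(\frac{h(q)}{W(q)}+\frac{h(\bar q)}{W(\bar q)}\Big)\le\frac1G .$$

By (9), the risk is at most $2c/(2j+3c)$. This equals $2/9$ for $j=1$ and $1/(2(j+1))$ for $j\ge2$. ∎

### B. Proof for Lemma 3, KL divergence

Put $M=j+1$. A label seen $i-1$ times receives probability $b_i$, where $b_i+b_{M+1-i}=1$. Let $r(q)$ be the risk. For $M\ge3$, set $b_M=e^{-1/(2M)}$.

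For $M\le3$ we use the standard lower bound $4q\bar q\log2$ on binary entropy. For $M=2$, the choice $b_1=1/5$ gives $r\le\log\frac54<0.225$. For $M=3$,

$$r\le\tfrac16+q\bar q\big(-\log b_1-\tfrac12-2\log2\big)\le\tfrac16 .$$

For $M\ge4$, write $b_i=a_i/(M+\frac13)$ and take

$$a_2=\tfrac{11}6,\qquad a_{M-1}=M-\tfrac32,\qquad a_i=i-\tfrac13\quad(3\le i\le M-2).$$

The inequality $1-e^{-z}\ge z-z^2/2$ gives $a_1\ge\frac12$.

Let $\psi$ be the digamma function and $P_i=\binom Miq^i\bar q^{M-i}$. For $Z\sim\mathrm{Bin}(j,q)$, induction on $j$ gives $\mathbb E[\psi(j+1)-\psi(Z+1)]=\sum_{l=1}^j\bar q^l/l$. Also $Mq\,\mathbb P(Z=i-1)=iP_i$. Expanding $-\log q=\sum_{l\ge1}\bar q^l/l$, and likewise $-\log\bar q$, we obtain

$$\tfrac12-Mr(q)=F(q)+F(\bar q)+\sum_{i=0}^MP_iS_i,\tag{10}$$

where

$$F(q)=Mq\sum_{l\ge M}\frac{\bar q^l}l,\qquad S_i=\tfrac12-\Gamma+g_i+g_{M-i},$$

$$\Gamma=M\big[\log(M+\tfrac13)-\psi(M)\big],\qquad g_i=i[\log a_i-\psi(i)],\qquad g_0=0 .$$

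The choice of $b_M$ makes $S_0=S_M=0$. Put $u=Mq/\bar q$. Then $P_2=\frac{M-1}{2M}uP_1$, and Jensen's inequality for the geometric law gives $F(q)\ge P_1/(1+u)$.

Let $M\ge5$. We use the standard bounds

$$0\le\psi(z)-\log z+\frac1{2z}+\frac1{12z^2}\le\frac1{120z^4},$$

together with $\log(1+z)\le z-\frac{z^2}2+\frac{z^3}3$ and $\log(1-z)\ge-z-\frac{z^2}2-\frac{z^3}{3(1-z)}$. They give

$$\Gamma\le\tfrac56+\tfrac1{33M}<0.84,\qquad g_{M-1}>-0.014,\qquad g_i\ge\tfrac16+\tfrac1{45i}\quad(3\le i\le M-2).$$

Directly, $g_1>-0.116$ and $g_2>0.366$. Hence $S_1>-0.47$ and $S_2>0.19$, while $S_i\ge\frac4{45M}-\frac1{33M}>0$ for $3\le i\le M-3$. By AM–GM,

$$\frac{F(q)+P_1S_1+P_2S_2}{P_1}\ge\frac1{1+u}-0.47+0.076u\ge2\sqrt{0.076}-0.546>0 .$$

Symmetrically, $F(\bar q)+P_{M-1}S_{M-1}+P_{M-2}S_{M-2}\ge0$. So (10) is nonnegative.

For $M=4$, direct evaluation gives $S_1>-0.46$ and $S_2>0.392$. Assign half of $P_2S_2$ to each end. The corresponding ratio is at least

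$$\frac1{1+u}-0.46+0.0735u\ge2\sqrt{0.0735}-0.5335>0 .$$

Thus $r\le1/(2M)$ for all $M\ge3$. ∎
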